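# Latent Space Alignment Games under Weak Interference: A Dichotomy between Convergence and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic MIMO links that share a band can align their latent spaces selfishly, each choosing deterministic linear transceivers that minimize its own error. We determine when weak interference makes this game well behaved, for networks of arbitrarily many links of one fixed type. Apart from finitely many power budgets, there are two cases. If the optimal transmit covariance of an isolated link is unique, sufficiently weak interference gives unique equilibrium covariances, and best responses converge geometrically. Otherwise, under arbitrarily weak interference, it is NP-hard to decide whether a pure Nash equilibrium exists. It is moreover undecidable whether one exists for some number of jointly precoded latent vectors. Both hardness results allow an equilibrium error proportional to the interference level. The second case occurs for every direct channel and power budget as soon as a latent vector occupies $K\ge2$ channel uses and the $K$ leading semantic singular values are not all equal.

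## I. Introduction

Devices that exchange learned representations must translate between latent spaces that were trained separately. Over a wireless link, this translation can be merged with precoding and equalization [2]. When several links share a band, each translation changes the interference seen by the others. A distributed design then depends on whether the links can settle on transceivers that none of them wants to change.

Di Poce *et al.* [1] posed this question as a game. They passed from the transceivers to power allocations over channel eigenmodes, and gave a weak-interference condition for uniqueness and convergence in the resulting power game. A link, however, also chooses its eigenvectors. Repeated uses of a static channel create repeated eigenvalues, so the link is free to decide where its stronger semantic features go. We show that this freedom governs the original transceiver game.

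**Related works.** MIMO rate games always have pure equilibria, which are unique under suitable weak-interference conditions [3]. Single-link weighted mean squared error (MSE) design is classical [4]. Pure equilibria can fail to exist in channel selection on directed graphs [5] and in games on spheres [7], and their existence is NP-hard to decide in directed anti-coordination games [6]. Those games impose nonconvex strategy sets, whereas our links may use any linear precoder within the power budget. Cooperative transceiver design is also known to be NP-hard [8].

The closest undecidability result is due to Wydaeghe [9]. It encodes $\mathrm{MIP}^*=\mathrm{RE}$ [10] in orthogonal signal subspaces to show that Gaussian network capacities are uncomputable. We likewise treat the block length as a matrix dimension. Our question concerns existence of equilibria, so every constraint must be enforced by unilateral deviations, for whatever spectrum the link type prescribes. We reduce from the quantum 3-coloring problem of Culf and Mastel [11].

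**Contributions.** For deterministic linear transceivers and links of a common type, we prove the following.

*i)* Outside finitely many power budgets, each link type is either *rigid* or *split*. The distinction is read off from one interference-free water-filling solution.

*ii)* For rigid types, sufficiently weak interference gives unique equilibrium covariances and geometric convergence, uniformly in the network size and the batch length.

*iii)* For every split type, existence of an equilibrium is NP-hard at each fixed batch length, including that of [1]. It is undecidable when the batch length is free. The interference can be arbitrarily weak, while the number of links grows with the instance.

*iv)* Three single-antenna links can satisfy the sufficient condition of [1] and have no transceiver equilibrium at any batch length.

**Outline.** Sections II and III give the model and the main results. Section IV derives a limit game for split types. Section V treats rigid types, Section VI proves the hardness results, and Section VII concludes.

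**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The trace divided by the dimension is $\tau$, and $\|x\|_\tau^2=\tau(x^Hx)$. We write $[m]=\{1,\dots,m\}$ and $[x]_+=\max(x,0)$.

## II. System Model

We use the reduced model of [1]. The spatial null constraints toward primary users, taken to be the same in every channel use, are absorbed into the channels. Latent vectors are white and independent across the $L$ links, and the noise has identity covariance. We assume the following.

**A1) Common type.** All links have the same *type* $(\bar H,K,P,p)$. Here $\bar H\in\mathbb C^{N_R\times N_T}$ is the direct channel, of full column rank. Each latent vector has $K$ channel uses and power budget $p=KP_{\max}>0$. The matrix $P$, with $d$ columns, is the cross-covariance of the receiver and transmitter latent vectors.

**A2) Nondegenerate semantics.** As in [1], $P$ has rank at least $k\triangleq KN_T$. Its leading singular values are $\sigma_1\ge\dots\ge\sigma_k>0$.

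**A3) Batches.** Each link precodes $n$ independent latent vectors jointly over $nK$ channel uses. The setting of [1] is $n=1$. A larger *batch length* $n$ is the same model with $nK$ uses and cross-covariance $P_n=I_n\otimes P$.

Let $\bar H_{j,l}$ be the cross channel from transmitter $j$ to receiver $l$. Put $H=I_{nK}\otimes\bar H$ and $H_{j,l}=I_{nK}\otimes\bar H_{j,l}$. Link $l$ chooses a precoder $F_l\in\mathbb C^{nk\times nd}$ whose covariance $Q_l=F_lF_l^H$ satisfies $\operatorname{tr}Q_l\le np$. Its effective channel is
$$M_l=H^H(I+Z_l)^{-1}H,\qquad Z_l=\sum_{j\ne l}H_{j,l}Q_jH_{j,l}^H. \tag{1}$$
With the Wiener equalizer, its MSE per latent vector is, up to a constant [1],
$$\tfrac1n\operatorname{tr}\{(I+F_l^HM_lF_l)^{-1}P_n^HP_n\}. \tag{2}$$

A profile is a *$\xi$-equilibrium* if no link can lower (2) by more than $\xi$. An *equilibrium* is the case $\xi=0$. All equilibria in this paper are pure. The *interference level* is
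$$\iota\triangleq\max_l\sum_{j\ne l}\|\bar H_{j,l}\|^2 .$$

## III. Problem Formulation

### A. Exact Best Responses

We use the following trace inequality [12]. For Hermitian $X,Y$, with eigenvalues $x_i$ in nonincreasing order and $y_i$ in nondecreasing order,
$$\operatorname{tr}XY\ge\textstyle\sum_i x_iy_i. \tag{3}$$
Equality holds exactly when one unitary diagonalizes both matrices in these orders.

Let $s_1\ge\dots\ge s_{nk}$ list each $\sigma_i$ $n$ times. Multiplying $F_l$ on the right by a unitary leaves $Q_l$, and hence every other link, unaffected. By (3), the least value of (2) for a given $Q_l$ is a constant plus
$$\Psi(B)=\frac1n\sum_{i=1}^{nk}\frac{s_i^2}{1+b_i},\qquad B=M_l^{1/2}Q_lM_l^{1/2},$$
where $b_1\ge\dots\ge b_{nk}$ are the eigenvalues of $B$. We may therefore take the covariances as strategies, for both exact and approximate equilibria.

The next lemma is the familiar water-filling solution [1], [4], with all optimizers listed.

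**Lemma 1.** *Let $M\succ0$ have eigenvalues $m_1\ge\dots\ge m_{nk}$. The best responses to $M$ are exactly the matrices $V\operatorname{diag}(\varphi)V^H$, where $V$ is any unitary with $V^HMV=\operatorname{diag}(m)$ and*
$$\varphi_i=\Big[\frac{w\,s_i}{\sqrt{m_i}}-\frac1{m_i}\Big]_+,\qquad \sum_i\varphi_i=np. \tag{4}$$

*Proof.* By (3), $\operatorname{tr}Q=\operatorname{tr}BM^{-1}\ge\sum_i b_i/m_i$. Minimize $\sum_i s_i^2/(1+b_i)$ over $b\ge0$ subject to $\sum_i b_i/m_i\le np$. This problem is strictly convex, and its solution is $b_i=[ws_i\sqrt{m_i}-1]_+$. The solution is nonincreasing and exhausts the budget. Thus $Q$ is optimal exactly when $B$ has these eigenvalues and (3) is tight. ∎

### B. Rigid and Split Types

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $I_K\otimes\bar H^H\bar H$. Let $\varphi^\circ\in\mathbb R^k$ and $w^\circ$ solve (4) for $n=1$ without interference. We call a type

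- **split** if $\lambda_i=\lambda_j$ and $\varphi_i^\circ\ne\varphi_j^\circ$ for some $i,j$;
- **rigid** if $\lambda_i=\lambda_j$ and $\sigma_i>\sigma_j$ imply $w^\circ\sigma_i\sqrt{\lambda_i}<1$.

By Lemma 1, a type is split exactly when its interference-free optimal covariance is not unique. The two classes are disjoint. A type in neither class has $w^\circ\sigma_i\sqrt{\lambda_i}=1$ for some $i$. Since $w^\circ$ increases strictly with $p$, this happens for at most $k$ power budgets.

If $K=1$ and $\bar H$ has distinct singular values, the type is rigid. If $K\ge2$ and $\sigma_1>\sigma_K$, it is split, because $\lambda_1=\lambda_K$ and $\varphi_1^\circ>0$. A single-antenna type is rigid if $\sigma_1=\sigma_K$, and split otherwise.

**Theorem 1.** *For every rigid type there is $\delta_0>0$ with the following property. For all $L$, all $n$ and all cross channels with $\iota\le\delta_0$, there is exactly one equilibrium covariance profile $Q^\star$. From any feasible start, Jacobi and Gauss–Seidel best responses satisfy*
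$$\max_l\|Q_l^{(t)}-Q_l^\star\|_F/\sqrt n=O(2^{-t})$$
*after $t\ge1$ rounds. The implied constant depends only on the type.*

For a split type, fix an eigenvalue $\lambda$ on whose eigenspace $\varphi^\circ$ is not constant. Let $\bar\Pi$ be the corresponding eigenprojection of $\bar H^H\bar H$. A *$\delta$-network* has $\iota\le\delta$ and cross channels
$$\bar H_{j,l}=\sqrt{g_{lj}}\;\bar H\bar\Pi, \tag{5}$$
and is specified by the nonnegative rational matrix $(g_{lj})$. For single-antenna links $\bar\Pi=1$, so (5) is an ordinary scalar interference network.

**Theorem 2.** *Fix a split type. Each of the following statements holds for some constants $\kappa,\delta_1>0$ and every rational $\delta\in(0,\delta_1]$.*

*(a) Fix a batch length $n$, on which the constants may depend. It is NP-hard to distinguish $\delta$-networks with an equilibrium at batch length $n$ from those with no $\kappa\delta$-equilibrium at that length.*

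*(b) There is a computable map from Turing machines to $\delta$-networks with the following property. If the machine halts, the network has an equilibrium at some batch length. Otherwise it has no $\kappa\delta$-equilibrium at any batch length.*

*In both reductions, the number of interferers at each receiver is bounded independently of the instance.*

**Remark 1.** The gap has the best possible order in $\delta$. An interference-free Wiener equalizer has norm at most $\sigma_1/2$, so interference adds at most $\sigma_1^2p\delta/4$ to its MSE. No deviation beats the interference-free optimum. Ignoring the interference therefore always gives a $(\sigma_1^2p\delta/4)$-equilibrium.

## IV. Orbit Game Reformulation

### A. The Weak-Interference Limit

Fix a split type. Let $\Pi=I_{nK}\otimes\bar\Pi$, and let $\mathcal E_n$ be its range, of dimension $rn$. Write the $r$ powers $\varphi_i^\circ$ with $\lambda_i=\lambda$ as $\bar\varphi+\nu_1,\dots,\bar\varphi+\nu_r$, where $\nu\ne0$ has zero sum.

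Let $\mathcal O_n$ be the set of Hermitian operators on $\mathcal E_n$ whose spectrum is $\nu$ repeated $n$ times. Its members are traceless and have a common norm $\|q\|_\tau=v>0$. By Lemma 1, the blocks on $\mathcal E_n$ of the interference-free optima are exactly the operators $\bar\varphi I+q$ with $q\in\mathcal O_n$. The *label* of a covariance $Q$ is a point of $\mathcal O_n$ nearest in trace norm to $\Pi Q\Pi-\bar\varphi\Pi$, chosen by a fixed rule.

A real matrix $\Gamma$ with zero diagonal defines an *orbit game*. Player $l$ chooses $q_l\in\mathcal O_n$ and pays $\tau(q_lh_l)$, where $h_l=\sum_j\Gamma_{lj}q_j$ is its *field*. A player or link whose row is zero is a *terminal*. For a nonnegative matrix $C$ with zero diagonal, "the network $\varepsilon C$" means (5) with $g=\varepsilon C$.

**Lemma 2.** *For every such $C$ and every $\eta>0$, there is $\theta>0$ such that the following holds for all $0<\varepsilon\le\theta$ and all $n$. The labels of any $\theta\varepsilon$-equilibrium of the network $\varepsilon C$ form an $\eta$-equilibrium of the orbit game $C$.*

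*Proof.* See Appendix A. ∎

**Corollary 1.** *Take three single-antenna links with $K=2$, $\sigma_1>\sigma_2$ and any power. Let link $l$ interfere only with link $l+1\pmod 3$, with $g_{l+1,l}=\varepsilon$. For all sufficiently small $\varepsilon>0$, there is no equilibrium at any batch length.*

*Proof.* Here $\nu=(v,-v)$, so $\mathcal O_n=-\mathcal O_n$. In an $\eta$-equilibrium of the orbit game, the deviation to $-q_l$ gives $\|q_l+q_{l+1}\|_\tau^2\le2\eta$. Since
$$2q_1=(q_1+q_2)-(q_2+q_3)+(q_3+q_1),$$
this requires $\eta\ge2v^2/9$. Apply Lemma 2 with a smaller $\eta$. ∎

**Remark 2.** The diagonal dominance condition of [1] holds in this ring for small $\varepsilon$. It therefore does not guarantee an equilibrium of the transceiver game. The obstruction is a matrix version of the directed odd cycle in anti-coordination games [5], [6]. It lies in the eigenvectors, which the power allocation does not record.

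### B. Networks that Verify Matrix Relations

Physical gains are nonnegative, and Lemma 2 is only approximate. The next result supplies negative coefficients and exact equilibria.

**Lemma 3.** *Fix an orbit game $\Gamma$, a batch length $n_0$ and $\eta>0$. There are $\theta>0$ and a nonnegative rational matrix $C$ on a larger set of players, in which the terminals of $\Gamma$ remain terminals, such that for all $0<\varepsilon\le\theta$:*

*(i) every equilibrium of $\Gamma$ at length $n_0$ yields an equilibrium of the network $\varepsilon C$ with the same labels at those terminals;*

*(ii) at every batch length, the labels of the original players in any $\theta\varepsilon$-equilibrium of the network form an $\eta$-equilibrium of $\Gamma$.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *Let $\mathcal R$ be a finite list of homogeneous real linear relations and commutation relations among $x_1,\dots,x_m$. Fix $n_0$ and $\zeta>0$. There are $\theta>0$ and a nonnegative rational matrix $C$, with $m$ distinguished terminals, such that for all $0<\varepsilon\le\theta$:*

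*(i) if $(x_j)$ solves $\mathcal R$ in $\mathcal O_{n_0}$, $D\ge1$, and $U$ is unitary, then the network $\varepsilon C$ has an equilibrium at length $Dn_0$ with distinguished labels $U(I_D\otimes x_j)U^H$;*

*(ii) in any $\theta\varepsilon$-equilibrium at any length, the distinguished labels satisfy every relation within $\zeta$ in $\|\cdot\|_\tau$.*

*Proof.* We build an orbit game with terminals $x_1,\dots,x_m$. Let $x$ be a terminal and $h$ a linear combination of terminals. The *test* $(x,h)$ adds three players $y,z,z'$, with respective fields
$$h,\qquad 2z'-x-y,\qquad -z .$$
If $x$ minimizes $\tau(qh)$ over $q\in\mathcal O_n$, then $y=z=z'=x$ are best responses.

Conversely, consider $\eta$-equilibria with $\eta\to0$ and arbitrary $n$. The deviation of $z'$ to $z$ gives $\|z-z'\|_\tau^2\le2\eta$. The deviations of $z$ to $x$ and to $y$ give
$$\tau\big((2z-x-y)(2z'-x-y)\big)\le2\eta .$$
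Hence $\|2z-x-y\|_\tau\to0$, and $\|x-y\|_\tau^2=4v^2-\|x+y\|_\tau^2\to0$. Thus $x$ minimizes $\tau(qh)$ up to $o(1)$.

For a linear relation $u=\sum_j\alpha_jx_j=0$, add the tests $(x_1,u)$ and $(x_1,-u)$. Both pass if $u=0$. Conversely, they force $\tau(qu)$ to be constant on $\mathcal O_n$ up to $o(1)$. Its average over $\mathcal O_n$ is zero, so $\|u\|_\tau^2=\sum_j\alpha_j\tau(x_ju)\to0$.

For a relation $[x_i,x_j]=0$, add the test $(x_i,h)$ with $h=x_j-Tx_i$. Here $T$ exceeds $\max\nu-\min\nu$ divided by the least gap between distinct entries of $\nu$. If $x_i$ and $x_j$ commute, then $x_i$ and $h$ are oppositely ordered in a common eigenbasis, and the test passes by (3). Conversely, $S=[x_i,h]=[x_i,x_j]$ is skew-Hermitian, and
$$\tau(h\,e^{tS}x_ie^{-tS})=\tau(hx_i)-t\|S\|_\tau^2+O(t^2)$$
uniformly in $n$. Approximate minimality forces $\|S\|_\tau\to0$.

Some $\eta>0$ therefore makes all errors at most $\zeta$. Apply Lemma 3 with this $\eta$. This proves (ii), and (i) for $D=1$, $U=I$. By Lemma 1, tensoring every covariance with $I_D$ preserves equilibrium. So does conjugating every covariance by a unitary that acts only on $\mathcal E_n$, since such a unitary commutes with $H^HH$ and $\Pi$. ∎

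We call this network a *verifier*. Terminals hear no interference, and their covariances matter to other links only on $\mathcal E_n$. Verifiers can therefore be joined by identifying distinguished terminals. A profile of the union is a $\xi$-equilibrium exactly when its restriction to each verifier is one.

## V. Convergence of Iterative Semantic Water-Filling

*Proof of Theorem 1.* All implied constants depend only on the type.

*Step 1: best responses are bounded.* We have $\operatorname{tr}Z_l\le\iota np$ and
$$0\preceq H^HH-M_l\preceq H^HZ_lH .$$
The ordered eigenvalues of $M_l$ thus lie below those of $H^HH$, with total deficit at most $\lambda_1\iota np$. If $\iota p\le1/4$, at least $n/2$ of the first $n$ lie in $[\lambda_1/2,\lambda_1]$. Each of these modes receives power at least $w\sigma_1/\sqrt{\lambda_1}-2/\lambda_1$. Hence
$$w\le\bar w\triangleq(2p+2/\lambda_1)\sqrt{\lambda_1}/\sigma_1 .$$

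By (4), every best response lies in the compact set $\mathcal K$ of feasible covariances with norm at most $(\bar w\sigma_1)^2/4$. On $\mathcal K^L$ we have $\|M_l-H^HH\|=O(\iota)$. For small $\iota$, the eigenvalues of $M_l$ therefore stay in fixed disjoint closed intervals of $(0,\infty)$ around the distinct $\lambda_i$.

*Step 2: the water level is Lipschitz.* Let $W_M(w)=\frac1n\sum_i[ws_i/\sqrt{m_i}-1/m_i]_+$. This function is convex and vanishes at zero. Let $M,M'$ arise from profiles in $\mathcal K^L$, with water levels $w\le w'$. Convexity and the Hoffman–Wielandt inequality give
$$p\,w'/w\le W_M(w')\le W_{M'}(w')+O(\|M-M'\|_F/\sqrt n).$$
Since $W_{M'}(w')=p$, we get $|w-w'|=O(\|M-M'\|_F/\sqrt n)$. In particular, $|w-w^\circ|=O(\iota)$.

*Step 3: contraction.* On the interval around an eigenvalue, let $s(x)$ be the largest $\sigma_i$ attached to that eigenvalue. By rigidity, the attached $\sigma_i$ are either all equal or, for small $\iota$, all inactive. In both cases Lemma 1 gives the unique best response
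$$f_w(M),\qquad f_w(x)=[w\,s(x)/\sqrt x-1/x]_+ .$$
This function is Lipschitz in $w\le\bar w$, and in $x$ on the union of the intervals. If $u_i,u_j'$ are orthonormal eigenvectors of $M,M'$, then
$$\|f_w(M)-f_w(M')\|_F^2=\sum_{i,j}|f_w(m_i)-f_w(m_j')|^2|u_i^Hu_j'|^2=O(\|M-M'\|_F^2).$$
Together with Step 2, this shows that the best response is Lipschitz in $M$. The resolvent identity applied to (1) gives
$$\|M_l-M_l'\|_F\le\lambda_1\iota\max_j\|Q_j-Q_j'\|_F .$$
For small $\delta_0$, the joint best response is thus a $\frac12$-contraction of $\mathcal K^L$ in the block maximum norm. Its fixed point is the only equilibrium. Under either schedule, the first round enters $\mathcal K^L$ and each later round at least halves the error. ∎

## VI. Complexity of Equilibrium Existence

Each reduction below joins copies of finitely many fixed verifiers, which can be built into the reducing algorithm. Let $\theta$ work for all of them. Let $\Lambda\ge1$ be an integer at least $\lambda$ times their largest row sum. We set
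$$\delta_1=\theta,\qquad \varepsilon=\delta/\Lambda,\qquad \kappa=\theta/\Lambda .$$
The result is a $\delta$-network with boundedly many interferers per receiver, and $\kappa\delta=\theta\varepsilon$.

### A. Fixed Batch Length

*Proof of Theorem 2(a).* Let $\mathcal D$ be the finite set of matrices in $\mathcal O_n$ that are diagonal in a fixed basis. Consider constraint satisfaction over $\mathcal D$ with the two relations
$$x_1+x_2=x_3+x_4,\qquad x_1+\dots+x_r=0. \tag{6}$$
The second is nonempty, since the $r$ cyclic shifts of $\nu$ sum to zero.

A *polymorphism* is a map $\mathcal D^\ell\to\mathcal D$ that preserves the relations when applied coordinatewise. By [15], [16], the problem is NP-complete if, for some prime $\ell>|\mathcal D|$, no $\ell$-ary polymorphism is invariant under cyclic shifts of its arguments.

Suppose that $\Phi$ is such a cyclic polymorphism. By the first relation, exchanging the $i$th entries of two tuples $x,x'$ preserves $\Phi(x)+\Phi(x')$. Thus $\Phi$ is a sum of functions of single arguments, and cyclic invariance gives $\Phi(x)=\text{const}+\sum_i\Phi_1(x_i)$. If $\Phi_1$ were not constant, $\Phi$ would take at least $\ell+1$ values. So $\Phi$ is constant, and the second relation forces its value to be $0\notin\mathcal D$. The problem is therefore NP-complete.

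Given an instance, create one terminal per variable. Attach a verifier for each constraint and a commutation verifier for each pair of variables, all with $n_0=n$ and a tolerance $\zeta$ chosen below. A satisfying assignment gives an equilibrium.

For the converse, choose $\zeta_0>0$ so small that members of $\mathcal D$ satisfying a relation in (6) within $(r+5)\zeta_0$ satisfy it exactly. There is $\zeta\in(0,\zeta_0]$ such that every finite family in $\mathcal O_n$ with pairwise commutators at most $\zeta$ lies within $\zeta_0$ of $U\mathcal DU^H$, for a single unitary $U$. Otherwise, counterexamples with $\zeta\to0$ would have a Hausdorff limit point among the closed subsets of the compact set $\mathcal O_n$. This limit is a commuting set and is simultaneously diagonalizable, a contradiction.

With this $\zeta$, the terminal labels of any $\kappa\delta$-equilibrium round to a satisfying assignment. ∎

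### B. Unbounded Batch Length

A *measurement* is a triple $(E_1,E_2,E_3)$ of orthogonal projections that sum to $I$. We use the following consequence of $\mathrm{MIP}^*=\mathrm{RE}$. It is the 3-coloring case of [11, Theorem 4.14] and its corollary for the assignment model.

**Theorem 3 (Culf and Mastel).** *There are a rational $\gamma>0$ and a computable map from Turing machines to finite graphs with the following property. If the machine halts, there are measurements $E^u$ on a common finite-dimensional space with $E_c^uE_c^{u'}=0$ for every edge $uu'$ and every $c$. Otherwise, every family of measurements on a common finite-dimensional space has an edge with $\sum_c\tau(E_c^uE_c^{u'})\ge\gamma$.*

We must express an edge using matrices of the prescribed spectrum $\nu$. For this we use a variant of the long code [14]. Let
$$\Omega_0=[3]\times[r^2],\qquad\Omega=\{(c,c',i):c,c'\in[3],\ c\ne c',\ i\in[r^2]\}.$$
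Call a function on either set *balanced* if its values consist of equally many copies of each entry of $\nu$. Let $\mathcal F_0$ and $\mathcal F$ be the sets of balanced functions on $\Omega_0$ and $\Omega$. Each $f\in\mathcal F_0$ gives two members of $\mathcal F$,
$$f^{(1)}(c,c',i)=f(c,i),\qquad f^{(2)}(c,c',i)=f(c',i).$$

The system $\mathcal R_{\rm edge}$ has variables $x_f$ for $f\in\mathcal F$, and $y_f,z_f$ for $f\in\mathcal F_0$. It requires that

- the $x_f$ commute;
- the $x_f$ satisfy a basis of the linear relations among the functions $f\in\mathcal F$;
- $y_f=x_{f^{(1)}}$ and $z_f=x_{f^{(2)}}$.

The matrices $x_f=\operatorname{diag}(f)$ give a solution in $\mathcal O_{6r}$.

**Lemma 4.** *One can assign a measurement $E(y)$ to every tuple $y=(y_f)_{f\in\mathcal F_0}$ in $\mathcal O_n$ so that the following holds. There is $\zeta>0$, independent of $n$, such that $\sum_c\tau(E_c(y)E_c(z))<\gamma$ whenever $(x,y,z)$ in $\mathcal O_n$ satisfies $\mathcal R_{\rm edge}$ within $\zeta$.*

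*Proof.* See Appendix C. ∎

*Proof of Theorem 2(b).* Take the graph of Theorem 3 and delete its isolated vertices. Give each vertex $u$ terminals $y^u=(y^u_f)_{f\in\mathcal F_0}$. For each edge $uu'$, attach a verifier for $\mathcal R_{\rm edge}$ with $n_0=6r$ and the tolerance of Lemma 4. Identify its terminals $y,z$ with $y^u,y^{u'}$.

Any $\kappa\delta$-equilibrium gives measurements $E(y^u)$ with error below $\gamma$ on every edge. By Theorem 3, the machine then halts.

Conversely, suppose that it halts, and take the measurements $E^u$ on $\mathbb C^D$ from Theorem 3. Measurements $E,E'$ at adjacent vertices commute, as observed by Ji [17]. Indeed, $E_1E_2'E_3=E_1(I-E_1'-E_3')E_3=0$ and $E_2'E_2=0$. Hence $E_1E_2'=E_1E_2'E_1$ is Hermitian, and the other pairs are symmetric.

Identify $\mathcal E_{6rD}$ with $\mathbb C^D\otimes\mathbb C^{S_3}\otimes\mathbb C^{r^2}$. Let $e_\pi$ and $e_i$ be the coordinate projections of the last two factors, and set
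$$y_f^u=\sum_{\pi,c,i}f(c,i)\,E^u_{\pi(c)}\otimes e_\pi\otimes e_i .$$
For an edge $uu'$, consider the projections
$$\sum_\pi E^u_{\pi(c)}E^{u'}_{\pi(c')}\otimes e_\pi\otimes e_i,\qquad(c,c',i)\in\Omega .$$
They are mutually orthogonal and sum to $I$. Each has rank $D$, because $(\pi(c),\pi(c'))$ runs once through the six ordered pairs of distinct colors. On the range indexed by $(c,c',i)$, the operators $y_f^u$ and $y_f^{u'}$ equal $f(c,i)$ and $f(c',i)$.

Thus $(y^u,y^{u'})$ extends to a unitary conjugate of $I_D$ tensored with the diagonal solution. Proposition 1(i) gives an equilibrium of each edge verifier. These agree on the shared labels, so they join to an equilibrium at batch length $6rD$. ∎

**Corollary 2.** *Fix a split type and $\delta$ as in Theorem 2(b).*

*(i) Among $\delta$-networks that have an equilibrium at some batch length, the least such length has no computable bound in terms of $L$.*

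*(ii) Some $\delta$-networks have an equilibrium, but have none with pairwise commuting covariances at any batch length. For them, no power allocation over a common orthonormal basis is an equilibrium.*

*Proof.* A computable bound would make halting equivalent to the existence, in computably bounded dimension, of measurements with all edge errors below $\gamma$. This is decidable by Tarski's theorem, which proves (i).

In an exact equilibrium, terminal covariances are block diagonal with respect to $\Pi$. If they commute, so do their labels, and so do the measurements constructed in Appendix C. These measurements define a random classical coloring in which each edge is monochromatic with probability below $\gamma$. Whether such a random coloring exists is decidable by linear programming. If one exists, a rational one does, and it gives diagonal measurements that certify halting by Theorem 3. Hence some halting instance has no commuting equilibrium, which proves (ii). ∎

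## VII. Conclusions

Under weak interference, and outside finitely many power budgets, the alignment game is governed by whether semantic water-filling assigns unequal powers inside a channel eigenspace. If it does not, distributed best responses converge to unique equilibrium covariances. If it does, existence is NP-hard at each fixed batch length and undecidable over all batch lengths. In that case no positive interference threshold guarantees an equilibrium.

The hardness results are worst-case statements about large, nonreciprocal networks. We leave open the exceptional power budgets, reciprocal or random cross channels, and decidability for a fixed number of links.

## Appendix A: Proof of Lemma 2

It suffices to treat a sequence of $o(\varepsilon)$-equilibria with $\varepsilon\to0$ and arbitrary batch lengths, and to show that their labels are $o(1)$-equilibria. Write $X\approx Y$ when $\|X-Y\|_1=o(n)$.

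Fix a link and drop its index. Put $A=(H^HH)^{-1}$ and $N=\sum_jC_{lj}\Pi Q_j\Pi$. Then $M=(A+\varepsilon N)^{-1}$ and $\operatorname{tr}N=O(n)$. In the variable $B=M^{1/2}QM^{1/2}$, the link minimizes $\Psi(B)$ over $B\succeq0$ subject to
$$\operatorname{tr}BA+\varepsilon\operatorname{tr}BN\le np. \tag{7}$$

*Step 1: a first-order comparison.* Let $a_i$ be the nondecreasing eigenvalues of $A$. Let $b_i^\circ$ and $\Psi^\circ$ be the optimal eigenvalues and value for $\varepsilon=0$, and put $\mu=(w^\circ)^{-2}$. The strictly convex function $\psi_i(b)=s_i^2/(1+b)+\mu a_ib$ is minimized on $[0,\infty)$ at $b_i^\circ$. Define
$$\Delta=\frac1n\sum_i\big[\psi_i(b_i)-\psi_i(b_i^\circ)\big]+\frac\mu n\Big[\operatorname{tr}BA-\sum_ia_ib_i\Big].$$
Both terms are nonnegative. Since $\sum_ia_ib_i^\circ=np$, constraint (7) gives
$$\Psi(B)\ge\Psi^\circ+\Delta+\tfrac{\mu\varepsilon}n\operatorname{tr}BN .$$

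Let $B^*$ be any optimum for $\varepsilon=0$. The deviation $B^*/(1+\varepsilon\operatorname{tr}(B^*N)/(np))$ is feasible. Since $\frac1n\sum_is_i^2b_i^\circ/(1+b_i^\circ)^2=\mu p$, its cost is $\Psi^\circ+\frac{\mu\varepsilon}n\operatorname{tr}B^*N+O(\varepsilon^2)$. Therefore
$$\Delta+\tfrac{\mu\varepsilon}n\operatorname{tr}BN\le\tfrac{\mu\varepsilon}n\operatorname{tr}B^*N+o(\varepsilon), \tag{8}$$
uniformly in $B^*$. In particular, $\Delta\to0$.

*Step 2: $B$ is close to an optimum.* There are at most $k$ different functions $\psi_i$. By convexity, for each $\zeta>0$,
$$|b-b_i^\circ|\le\zeta+O_\zeta\big(\psi_i(b)-\psi_i(b_i^\circ)\big).$$
Hence $\sum_i|b_i-b_i^\circ|=o(n)$. Write $B=U\operatorname{diag}(b)U^H$, and put
$$B'=U\operatorname{diag}(b^\circ)U^H,\qquad B^-=U\operatorname{diag}(\min(b,b^\circ))U^H .$$
These matrices have bounded norm. Moreover, $B^-\preceq B$ and $B\approx B'\approx B^-$.

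For $i,j\in[k]$, let $S_i$ project onto the first $in$ eigenvectors of $A$, and $T_j$ onto the first $jn$ columns of $U$. Then
$$A=\|A\|I-\sum_i\alpha_iS_i,\qquad B'=\sum_j\beta_jT_j,$$
with $\alpha_i,\beta_j\ge0$ depending only on the type. The second term of $\Delta$ gives
$$\sum_{i,j}\alpha_i\beta_j\big(n\min(i,j)-\operatorname{tr}S_iT_j\big)=o(n).$$
The bracket equals $\|S_i(I-T_j)\|_F^2$ if $i\le j$, and $\|(I-S_i)T_j\|_F^2$ otherwise. Whenever $\alpha_i\beta_j>0$, it follows that $S_iT_j\approx T_jS_i$ and $\operatorname{tr}S_iT_j=n\min(i,j)+o(n)$.

Each eigenprojection of $A$ is a combination of $I$ and the $S_i$ with $\alpha_i>0$. Each positive power of $B'$ is a combination of the $T_j$ with $\beta_j>0$. So $B'$ is within $o(n)$ in trace norm of its block diagonal part with respect to the eigenspaces of $A$. Each block has, in the limit, the moments of the corresponding block of $\operatorname{diag}(b^\circ)$. The spectra are bounded, so the ordered eigenvalues agree up to $o(n)$ in $\ell_1$. Replacing them by the exact values gives an interference-free optimum $B^\circ\approx B$.

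*Step 3: return to covariances.* The Powers–Størmer inequality [18] states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$ for $X,Y\succeq0$. It gives
$$Q\succeq(A+\varepsilon N)^{1/2}B^-(A+\varepsilon N)^{1/2}\approx A^{1/2}B^\circ A^{1/2}\triangleq Q^\circ .$$
Since $\operatorname{tr}Q\le np=\operatorname{tr}Q^\circ$, we obtain $Q\approx Q^\circ$. This holds for every link. In terms of the labels, on $\mathcal E_n$,
$$\Pi B^-\Pi\approx\lambda(\bar\varphi I+q_l),\qquad N\approx tI+h_l,\qquad t=\bar\varphi\sum_jC_{lj}.$$
Because $N\succeq0$ and $B^-$ is bounded,
$$\operatorname{tr}BN\ge\operatorname{tr}B^-N=\lambda rn\big(\bar\varphi t+\tau(q_lh_l)\big)+o(n).$$
For any $q\in\mathcal O_n$, choose $B^*$ with block $\lambda(\bar\varphi I+q)$ on $\mathcal E_n$. Then $\operatorname{tr}B^*N$ equals the last expression with $q$ in place of $q_l$. Now (8) gives $\tau(q_lh_l)\le\tau(qh_l)+o(1)$, uniformly in $q$. ∎

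## Appendix B: Proof of Lemma 3

*Step 1: negative coefficients.* We use greedy balancing, as in Blackwell's approachability argument [13]. Given $q\in\mathcal O_n$, shift the entries of $\nu$ cyclically in an eigenbasis of $q$. This gives $q^{(1)},\dots,q^{(r-1)}\in\mathcal O_n$ with sum $-q$.

For each original player $j$, add *mirror* players $(j,i,s)$ with $i\in[J]$ and $s\in[r-1]$. Define
$$R_{j,i}=i\,q_j+\sum_{i'\le i}\sum_sq_{j,i',s},\qquad R_{j,0}=0 .$$
Give mirror $(j,i,s)$ the field $R_{j,i-1}$. Give original player $l$ the field
$$\sum_j[\Gamma_{lj}]_+q_j+\sum_j\frac{[-\Gamma_{lj}]_+}J\sum_{i,s}q_{j,i,s}=\sum_j\Gamma_{lj}q_j+\sum_j[-\Gamma_{lj}]_+\frac{R_{j,J}}J. \tag{9}$$
These fields define a nonnegative matrix $C^0$ with zero diagonal.

Consider an $\eta'$-equilibrium of $C^0$ with $\eta'\le1$. Summing over $s$ the deviations of $(j,i,s)$ to $q_j^{(s)}$ gives
$$\tau\big((R_{j,i}-R_{j,i-1})R_{j,i-1}\big)\le r .$$
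Also $\|R_{j,i}-R_{j,i-1}\|_\tau\le rv$, so $\|R_{j,J}\|_\tau^2\le J(2r+r^2v^2)$.

Changing a field by $e$ changes the gain from any deviation by at most $2v\|e\|_\tau$. By (9), we can fix $J$ large and $\eta'$ small so that the original players form an $\eta$-equilibrium of $\Gamma$.

Conversely, an exact equilibrium of $\Gamma$ extends to one of $C^0$ by setting $q_{j,i,s}=q_j^{(s)}$, since all $R_{j,i}$ then vanish.

*Step 2: the network.* Call the mirrors and the nonterminal original players *inner* links. Give each inner link $rn_0$ private *companions*. These are new terminals, each heard by that link with coefficient $\rho/(rn_0)$, where $\rho>0$ is rational. Replace each nonzero entry of $C^0$ by a positive rational within $\rho'$. This defines $C$.

For small $\rho$ and $\rho'$, an $\eta'/2$-equilibrium of $C$ restricts to an $\eta'$-equilibrium of $C^0$. Lemma 2 then proves (ii). We fix $\rho$ now. The next step may decrease $\rho'$, after which $\theta$ is chosen.

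*Step 3: exact equilibria.* Take an exact equilibrium of $C^0$ at length $n_0$, with strategies $q_l$ and fields $h_l$. Give each original terminal an interference-free optimum with label $q_l$.

For each inner link, the equality case of (3) gives a basis of $\mathcal E_{n_0}$ in which $h_l$ is nondecreasing and $q_l$ is nonincreasing. Extend it to an ordered eigenbasis of $A=(H^HH)^{-1}$. Let $\bar t=p\max_l\sum_jC_{lj}$. For small $\varepsilon$ and all $t\in[0,\bar t]$, this basis diagonalizes the positive definite matrix $A+\varepsilon(t\Pi+h_l)$ in nondecreasing order.

Lemma 1 gives, in this basis, a best response $Q_l(t)$ to the effective channel $(A+\varepsilon(t\Pi+h_l))^{-1}$. It is continuous in $t$. As $\varepsilon\to0$, its block on $\mathcal E_{n_0}$ tends to $\bar\varphi I+q_l$, uniformly in $t$ and in the chosen equilibrium.

Let $X_j(t_j)$ denote this block, which is constant if $j$ is an original terminal. With sums over links other than companions, the map
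$$t_l\longmapsto\rho\bar\varphi+\sum_jC_{lj}\,\tau(X_j(t_j))$$
sends the cube with sides $[0,\bar t]$ continuously into itself. At a Brouwer fixed point, the discrepancy
$$Y_l=t_lI+h_l-\rho\bar\varphi I-\sum_jC_{lj}X_j(t_j)$$
is traceless. Taking traceless parts on the right gives $\|Y_l\|\le O(\rho')+o(1)$ as $\varepsilon\to0$.

The companions now supply $Y_l$ exactly. All proper partial sums of the nonincreasing spectrum of $\mathcal O_{n_0}$ are positive. For small $\rho'$ and $\varepsilon$, that spectrum therefore majorizes the eigenvalues of $Y_l/\rho$.

By Horn's theorem [19], every vector majorized by a spectrum is the diagonal of a Hermitian matrix with that spectrum. So, in an eigenbasis of $Y_l$, some $q\in\mathcal O_{n_0}$ has diagonal part $Y_l/\rho$. Let $V$ be the diagonal matrix of all $rn_0$th roots of unity. The $rn_0$ conjugates $V^iqV^{-i}$ have average $Y_l/\rho$.

Give the companions interference-free optima with these labels. The sum $\sum_jC_{lj}\Pi Q_j\Pi$, now taken over all links, equals $t_l\Pi+h_l$. Every inner link thus plays a best response, and so does every terminal. This proves (i). ∎

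## Appendix C: Proof of Lemma 4

Let $\mathcal V$ be the set of entries of $\nu$, so that $2\le|\mathcal V|\le r$.

*The measurement.* At two given points of $\Omega_0$, a balanced function can take equal nonzero values, and it can take different values. Hence the pairs of vectors $\pm(f(c,i))_{f\in\mathcal F_0}$ are disjoint for different $(c,i)$. Choose a real polynomial $\chi$ that equals $c$ on each such pair.

Let $X(y)$ be the Hermitian part of $\chi(y)$, with a fixed order of factors in each monomial. Let $E_1(y),E_2(y),E_3(y)$ be its spectral projections for $(-\infty,\frac32]$, $(\frac32,\frac52]$ and $(\frac52,\infty)$.

*A limit distribution.* If no $\zeta$ works, there is a sequence of counterexamples with $\zeta\to0$. The spectral projections of each $x_f$ are fixed polynomials in $x_f$, so they asymptotically commute. Along a subsequence,
$$\Pr(t)=\lim\tau\Big(\prod_{f\in\mathcal F}\mathbf 1\{x_f=t(f)\}\Big)$$
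defines a probability distribution on maps $t:\mathcal F\to\mathcal V$. The normalized trace of any polynomial in the $x_f$ converges to the mean of its value at $t$.

Applying this to the squares of the linear relations shows that every $t$ in the support satisfies them. Thus $t(f)=\sum_{\omega\in\Omega}t_\omega f(\omega)$ for some real coefficients $t_\omega$.

*Every such $t$ is a signed evaluation.* Any assignment of values in $\mathcal V$ to at most $6r$ points of $\Omega$ extends to a balanced function.

Suppose that there were $r$ disjoint pairs $\{\omega,\omega'\}$ with $t_\omega\ne t_{\omega'}$. Put two different values on each pair, in the order that makes $t(f)$ smaller, and then swap the pairs one at a time. This yields $r+1$ distinct values of $t(f)$, which is impossible. So $t_\omega$ is constant outside at most $2r-2$ points. Since balanced functions have zero sum, we may take this constant to be zero.

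If two coefficients were nonzero, varying $f$ at those two points would give at least $2|\mathcal V|-1>|\mathcal V|$ values. Hence $t(f)=\beta f(\omega)$ for some $\beta$ and $\omega$. The inclusion $\beta\mathcal V\subseteq\mathcal V$ gives $\beta\in\{0,1,-1\}$. Averaging $\tau(x_f^2)=v^2$ over $f\in\mathcal F$ shows that $\beta^2$ has mean one. Thus $\beta=\pm1$ throughout the support.

*Conclusion.* Write $\omega=(c,c',i)$. Then $\chi$ takes the values $c$ and $c'$ on $(t(f^{(1)}))_f$ and $(t(f^{(2)}))_f$, and $c\ne c'$. In particular,
$$\|(X-1)(X-2)(X-3)\|_\tau\to0$$
for $X=X(y)$ and for $X=X(z)$.

Let $\ell_1,\ell_2,\ell_3$ be the Lagrange polynomials on $\{1,2,3\}$. It follows that $\|E_a(y)-\ell_a(X(y))\|_\tau\to0$, and likewise for $z$. Therefore $\sum_a\tau(E_a(y)E_a(z))$ tends to the mean of $\sum_a\ell_a(c)\ell_a(c')$, which is zero. This contradicts the choice of the sequence. ∎
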